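# Market Power Survives Competition in Multi-Period Demand Response with Minimum Energy Needs: A Tight Factor of 4/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper examines the demand response game of Alshehri, Liu, Chen, and Başar when the users' minimum energy constraints may bind and every utility company has at least $r$ rivals with the same power availability. It is shown that no company can multiply its revenue by more than $4/3+O(r^{-1/2})$ by deviating from market-clearing prices, whatever the numbers of periods and users. The constant cannot be improved. For every $r$ and every $\alpha<4/3$, a market is constructed that has clearing prices but no $\alpha$-approximate Stackelberg equilibrium. The market depends on $r$ and $\alpha$, and its total energy need equals its total availability. When all companies are identical, the exact threshold for large $r$ is $5/4$. Two periods already force a factor of $35/33$. In contrast, the factor tends to $1$ if there is a single period, or if no energy constraint binds at the clearing prices.

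## I. Introduction

Demand response uses prices to match flexible consumption to the power available. Stackelberg games are a common model for it: utility companies (UCs) announce prices, and users then choose their demands. A central question is whether self-interested UCs will announce the prices that clear the market.

Maharjan et al. [1] studied this question for one period, with budget-constrained users and logarithmic utilities. Alshehri, Liu, Chen, and Başar [2] added two features: several periods, and a minimum amount of energy that each user must obtain over the horizon. They derived the clearing prices in closed form and identified them as the Stackelberg equilibrium. The extended version [3] adds a power allocation game, a distributed algorithm, and large-population asymptotics. Both papers compute demands with the energy constraint relaxed, and assume budgets large enough to justify this. They do not cover users whose needs bind.

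Binding needs change the nature of demand. A subsistence constraint can make a good Giffen [4]. In Fisher markets with additional linear or covering constraints, competitive equilibria may fail to exist or may form a nonconvex set [5], [6]. The sellers in [5], [6] are not strategic.

One might expect competition to restore the conclusion of [2], at least approximately. Roberts and Postlewaite [7] showed that the gain from manipulating prices vanishes when a fixed exchange economy is replicated, or when economies converge to one at which the equilibrium correspondence is continuous. K. Roberts [8] showed that small firms can retain market power at exceptional limit points. Quantitative results for Fisher markets include incentive ratios [9] and efficiency bounds for large markets [10], both for strategic buyers. To our knowledge, none of these works determines how much a capacity-constrained seller can gain in the worst case when it has many identical rivals.

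We determine this gain for the game of [2]. Among markets that have clearing prices, the best approximation factor that can be guaranteed has the following limit as the number of identical rivals grows.

| Markets | Limiting factor |
|---|---|
| one period, or no need binding at the clearing prices | $1$ |
| all UCs identical | $5/4$ |
| general | $4/3$ |

Thus competition neutralizes each of the two features introduced in [2], but not their combination. The upper bounds weight the capacity constraints and sum an inequality over the users, in the spirit of smoothness arguments [11]. The lower bounds use a discount in one period to move constrained users into other periods, where the price is raised.

Section II describes the model. Section III proves the upper and lower bounds. Section IV works through a two-period example, and Section V lists open questions.

## II. Problem Formulation

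There are $K$ UCs, $N$ users, and $T$ periods. We call a pair $i=(k,t)$ a *slot*. Slot $i$ has power availability $G_i>0$ and price $p_i>0$. We write $|d|=\sum_i d_i$, $s^+=\max\{s,0\}$, and $s^-=(-s)^+$.

### A. User-Side

User $n$ has a budget $B_n>0$, a need $E_n\ge0$, and a parameter $\zeta_n>0$. She solves

$$
\max_{d\ge 0}\ U_n(d)=\sum_i\ln(\zeta_n+d_i)\quad\text{subject to}\quad p\cdot d\le B_n,\quad |d|\ge E_n. \tag{1}
$$

The factor $\gamma_n$ in [2] does not affect demand and is omitted. We call $p$ *affordable* if (1) is feasible for every user, that is, if $B_n\ge E_n\min_i p_i$ for all $n$. A need *binds* at $p$ if removing it changes the user's demand.

### B. Company-Side

For affordable $p$, let $D_i(p)$ be the total demand in slot $i$. The revenue of UC $k$ is $R_k(p)=\sum_t p_{k,t}D_{k,t}(p)$. An affordable $p$ is *admissible* if $D_i(p)\le G_i$ for all $i$, and *clearing* if equality holds for all $i$.

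A *feasible deviation* of UC $k$ from $p$ is an affordable $p'$ that differs from $p$ only in the slots of $k$ and satisfies $D_{k,t}(p')\le G_{k,t}$ for all $t$. As in [2], a UC must respect only its own availability.

An admissible $p$ is an *$\alpha$-equilibrium* if $R_k(p')\le\alpha R_k(p)$ for every $k$ and every feasible deviation $p'$ of $k$. For $\alpha=1$, these prices and the users' responses form an open-loop Stackelberg equilibrium.

Two UCs are *twins* if their availabilities agree in every period. A market is *$r$-competitive* if every UC has at least $r$ twins besides itself. It is *symmetric* if all UCs are twins.

## III. The Stackelberg Game with Many Companies

### A. Followers-Side Analysis

We drop the user index in this subsection.

**Lemma 1.** *If (1) is feasible, its solution $d$ is unique and satisfies $p\cdot d=B$. There are multipliers $a>0$ and $0\le c<\min_i p_i$ such that*

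$$
d_i=\Big(\frac{a}{p_i-c}-\zeta\Big)^+,\qquad c\,(|d|-E)=0. \tag{2}
$$

*Conversely, a feasible bundle that spends $B$ and satisfies (2) is optimal. Moreover:*

1. *$d_i$ maximizes $a\ln(\zeta+s)-(p_i-c)s$ over $s\ge0$.*
2. *If $p_i\le p_j$, then $p_id_i\ge p_jd_j$.*
3. *If $B>E\min_i p_i$, all of the above also holds for $\zeta=0$. At every such point with $\zeta\ge0$, demand is continuous in $(p,B,E,\zeta)$.*

*Proof.* The objective is increasing and strictly concave, and the constraints are linear. Hence the Karush–Kuhn–Tucker conditions are necessary and sufficient. They give $\lambda,\nu\ge0$ with $\nu(|d|-E)=0$ and $1/(\zeta+d_i)\le\lambda p_i-\nu$, with equality when $d_i>0$. Thus $\lambda>0$. Taking $a=1/\lambda$ and $c=\nu/\lambda$ gives (2) and part 1.

Part 2 holds because $as/(s-c)-\zeta s$ is nonincreasing for $s>c$.

In part 3, some positive bundle satisfies both constraints strictly. The feasible set therefore varies continuously, and the optimum for $\zeta=0$ is positive and unique. Berge's maximum theorem, applied to $\prod_i(\zeta+d_i)$, gives continuity. ∎

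By part 2, $p_i<p_j$ implies $G_i>G_j$ at clearing prices. In particular, twins charge the same prices.

Now fix an $r$-competitive market with $r\ge3$, a clearing vector $p$, a UC $k$, and a feasible deviation $p'$ of $k$. Put

$$
\kappa=\sqrt{2/r},\qquad \epsilon_r=\frac{\kappa}{(1-\kappa)^2}.
$$

Let $p_t$ and $p'_t$ be the old and new prices of UC $k$, and let $\rho_t=p'_t/p_t$. For a given user and period $t$, define:

- $d_t$, her purchase at $p$ from UC $k$, which equals her purchase from each twin;
- $y_t$, her purchase at $p'$ from UC $k$;
- $z_t$, her purchase at $p'$ from each twin.

Lemma 1 gives

$$
y_t\le z_t/\rho_t\qquad\text{whenever }\rho_t>1. \tag{3}
$$

Her original payment to UC $k$, and her net payment caused by the price changes, are

$$
b=\sum_t p_td_t,\qquad \pi=\sum_t(p'_t-p_t)y_t.
$$

Finally, let $e_t=(p'_t-p_t)(y_t-d_t/\rho_t)^+$ if $\rho_t>1$, and $e_t=0$ otherwise.

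The quantity $e_t$ measures how far (3) fails when $z_t$ is replaced by $d_t$. It need not be small, because a single UC can change a user's purchases from all the others. The next lemma shows that this requires both a binding need and a net discount.

**Lemma 2.** *Suppose that $\pi\ge0$, or that the user's need does not bind at $p$. Then $\sum_t e_t\le\epsilon_r(b+\pi^-)$.*

*Proof.* Let $d$ and $d'$ be her full bundles at $p$ and $p'$, and let $(a,c)$ be her multipliers at $p'$. Every price in $p$ also occurs in $p'$, so $c<p_i$ for all $i$. If $\pi<0$, her need does not bind at $p$, and we write $(a_0,0)$ for her multipliers there.

Suppose first that $\pi<0$ and $a>a_0$. By (2), $d'_i\ge d_i$ in every slot outside UC $k$. Her total spending on those slots can increase by at most $b$, so $r\sum_tp_t(z_t-d_t)\le b$. By (3), $e_t\le p_t(z_t-d_t)$. Hence $\sum_te_t\le b/r\le\epsilon_rb$.

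From now on, either $\pi\ge0$, or $\pi<0$ and $a\le a_0$.

*Averaging over twins.* Choose $r$ twins of $k$. Form $\hat d$ from $d'$ by replacing the period-$t$ purchases from $k$ and these twins by their mean
$$\hat z_t=\frac{y_t+rz_t}{r+1}.$$
Then $|\hat d|=|d'|\ge E$ and $p\cdot\hat d=B-\pi$. We claim that

$$
a\,[U(\hat d)-U(d)]\le\pi^-.
$$

If $\pi\ge0$, this holds because $\hat d$ is feasible at $p$. Otherwise $d$ maximizes $a_0U(s)-p\cdot s$ over $s\ge0$, so $U(\hat d)-U(d)\le\pi^-/a_0$, and $a\le a_0$ gives the claim.

Let $g_i(s)=a\ln(\zeta+s)-(p_i-c)s$. Since $c(|d'|-|d|)=c(E-|d|)\le0$,

$$
\sum_i[g_i(\hat d_i)-g_i(d_i)]\le\pi^-+\pi.
$$

Outside the $r+1$ chosen UCs, $\hat d_i=d'_i$ maximizes $g_i$, so those terms can be dropped. Write $g_t$ for the function common to the chosen UCs in period $t$. It is maximized at $z_t$, and

$$
(r+1)\sum_t[g_t(\hat z_t)-g_t(d_t)]\le\pi^-+\pi. \tag{4}
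$$

Let $H=\{t:\rho_t>1,\ z_t>0\}$ and $h_t=(p'_t-p_t)y_t$. For $t\notin H$,

$$
(r+1)[g_t(\hat z_t)-g_t(d_t)]\ge h_t. \tag{5}
$$

Indeed, if $\rho_t>1$, then $y_t=z_t=\hat z_t=0$ and (5) is immediate. If $\rho_t\le1$, then $y_t$ maximizes $g_t(s)+(p_t-p'_t)s$, so $g_t(y_t)\ge g_t(z_t)+h_t$. Concavity and $g_t(z_t)\ge g_t(d_t)$ then give (5).

Subtracting (5) from (4), and using $\pi=\sum_th_t$, yields

$$
(r+1)\sum_{t\in H}[g_t(\hat z_t)-g_t(d_t)]\le\pi^-+\sum_{t\in H}h_t. \tag{6}
$$

*The periods in $H$.* For $t\in H$ we have $p_t-c=a/(\zeta+z_t)$. Put

$$
v_t=\frac{z_t}{\zeta+z_t},\qquad \beta_t=\frac{(z_t-d_t)^+}{\zeta+z_t},\qquad V=a\sum_{t\in H}v_t^2,\qquad Q=a\sum_{t\in H}\beta_t^2.
$$

By (2), whether or not $y_t=0$,

$$
h_t=a\,\frac{y_t}{\zeta+y_t}\cdot\frac{z_t-y_t}{\zeta+z_t}\le av_t^2. \tag{7}
$$

Also, $g_t(z_t)-g_t(s)=af\big(\frac{\zeta+s}{\zeta+z_t}\big)$, where $f(x)=x-1-\ln x\ge0$. For $0<x\le1$,
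$$\tfrac12(1-x)^2\le f(x)\le(1-x)^2/x.$$
Apply the lower bound at $s=d_t$ when $d_t\le z_t$. Apply the upper bound at $s=\hat z_t$, where $0\le 1-x\le v_t/(r+1)$ and hence $x\ge r/(r+1)$. This gives

$$
g_t(\hat z_t)-g_t(d_t)\ge\frac{a\beta_t^2}{2}-\frac{av_t^2}{r(r+1)}.
$$

Let $W=V+\pi^-$. From (6) and (7),

$$
\frac Q2\le\frac{W}{r+1}+\frac{V}{r(r+1)}\le\frac Wr,\qquad\text{so}\qquad Q\le\kappa^2W.
$$

Next, $v_t-\beta_t=\min\{z_t,d_t\}/(\zeta+z_t)$ lies in $[0,1]$, so $a(v_t-\beta_t)^2\le(p_t-c)d_t\le p_td_t$. The Euclidean triangle inequality gives $\sqrt W\le\sqrt Q+\sqrt{b+\pi^-}$. Therefore

$$
W\le\frac{b+\pi^-}{(1-\kappa)^2}.
$$

Finally, $e_t=0$ outside $H$. For $t\in H$, (3) and (7) give
$$e_t\le h_t(1-d_t/z_t)^+=h_t\beta_t/v_t\le av_t\beta_t.$$
By the Cauchy–Schwarz inequality, $\sum_te_t\le\sqrt{VQ}\le\kappa W\le\epsilon_r(b+\pi^-)$. ∎

### B. Leaders-Side Analysis

We can now bound the gain of a UC, uniformly in $N$, $T$, and the users' parameters.

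**Theorem 1.** *Let $p$ be a clearing vector of an $r$-competitive market, $r\ge3$.*

1. *$p$ is a $\frac43(1+\epsilon_r)$-equilibrium.*
2. *If the market is symmetric, $p$ is a $(\frac54+2\epsilon_r)$-equilibrium.*
3. *If $T=1$, or if no need binds at $p$, then $p$ is a $(1+\sqrt{2\epsilon_r})^2$-equilibrium.*

*Proof.* Keep the notation above, and write $G_t=G_{k,t}$ and $Y_t=D_{k,t}(p')\le G_t$. For parts 1 and 2, we find weights $\psi_t=\psi(\rho_t)\ge0$ such that every user satisfies

$$
\sum_t(\rho_t-\psi_t)p_ty_t\le\sum_t(\alpha-\psi_t)p_td_t. \tag{8}
$$

This suffices, because summing (8) over the users gives
$$R_k(p')-\alpha R_k(p)\le\sum_t\psi_tp_t(Y_t-G_t)\le0.$$

Suppose that $\psi$ and constants $\alpha_0,C$ satisfy

$$
\begin{aligned}
&\rho\le\psi(\rho)\le\alpha_0 &&\text{for }\rho\le1,\\
&0\le\rho-\psi(\rho)\le C(\rho-1),\qquad \psi(\rho)(1-1/\rho)\le\alpha_0-1&&\text{for }\rho>1.
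\end{aligned} \tag{9}
$$

Then in every period

$$
(\rho_t-\psi_t)p_ty_t\le(\alpha_0-\psi_t)p_td_t+Ce_t.
$$

For $\rho_t\le1$, the left side is nonpositive and the right side is nonnegative. For $\rho_t>1$, use $y_t\le d_t/\rho_t+(y_t-d_t/\rho_t)^+$ and $1-\psi_t/\rho_t\le\alpha_0-\psi_t$. By Lemma 2, every user with $\pi\ge0$ satisfies (8) with $\alpha=\alpha_0+C\epsilon_r$. It remains to choose $\psi$ and treat the users with $\pi<0$.

1) Take $\psi(\rho)=(4-\rho)^+/3$. For all $\rho>0$ we have $\rho-\psi\le\frac43(\rho-1)$. Also $(4-\rho)(\rho-1)\le\rho$, which is the inequality $(\rho-2)^2\ge0$. Hence (9) holds with $\alpha_0=C=4/3$. If $\pi<0$, the left side of (8) is at most $\frac43\pi<0$. The right side is nonnegative because $\psi\le4/3$.

2) Take $\psi(\rho)=1$ for $\rho\le4/3$, and $\psi(\rho)=\rho/(4(\rho-1))$ otherwise. For $\rho\ge4/3$,
$$0\le1-\psi\le\rho/4\le\rho-1,$$
where the middle inequality is again $(\rho-2)^2\ge0$. Hence (9) holds with $\alpha_0=5/4$ and $C=2$.

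By symmetry, a user's budget is $Kb$, so $(K-1)\sum_tp_tz_t\le Kb$. If $\pi<0$, then by (3) the left side of (8) is

$$
\pi+\sum_t(1-\psi_t)p_ty_t\le\frac14\sum_tp_tz_t\le\frac14\Big(1+\frac1r\Big)b.
$$

The right side is at least $(\alpha-1)b=(\frac14+2\epsilon_r)b$, which is larger.

3) If $T=1$, a price cut cannot increase revenue, and a price increase gives $\pi\ge0$ for every user. So under either hypothesis we may apply Lemma 2 to every user. The sum of $\pi^-$ over the users is at most $\sum_tp_tY_t\le R_k(p)$. With $\delta=\sqrt{2\epsilon_r}$, we obtain

$$
\sum_{t:\rho_t>1}(\rho_t-1)p_t(Y_t-G_t/\rho_t)^+\le\delta^2R_k(p).
$$

The gain in period $t$ is $\rho_tp_t(Y_t-G_t/\rho_t)$. If $\rho_t\le1+\delta$, it is at most $\delta p_tG_t$. Otherwise $\rho_t\le(1+1/\delta)(\rho_t-1)$. The total gain is therefore at most $(2\delta+\delta^2)R_k(p)$. ∎

**Remark 1.** If the budget condition of [2, Theorem 1] holds at the closed-form prices of [2], those prices are clearing and no need binds. Part 3 then applies, even to deviations that make some needs bind.

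### C. Nonexistence of Approximate Stackelberg Equilibria

We now show that the constants in Theorem 1 are optimal, even if prices other than the clearing ones are allowed.

A *pattern* is a finite list of UCs over $T$ periods in which each slot is labeled *ordinary* or *peak*. At least one slot is peak. Each ordinary slot has a weight $w_i\ge0$, and the mean $\bar w$ of these weights is positive. The ordinary periods of the first UC are $1,\dots,S$, with weights $w_1,\dots,w_S$.

**Lemma 3.** *Given a pattern, let $c\in(0,1)$ and $\sigma\ge0$. Let $\xi_1,\dots,\xi_S$ be positive, not all equal, and sum to $S$. Suppose that the prices $\rho_t=c+(1-c)/\xi_t$ satisfy*

$$
\frac1{\rho_t}+\bar w\xi_t+\sigma\Big(\frac1{\rho_t}-1\Big)^+<1+w_t,\qquad t=1,\dots,S. \tag{10}
$$

*Put*

$$
\varphi=\sigma\sum_{t=1}^S(1-\rho_t)^+,\qquad \Gamma=\frac{T+S\bar w+\varphi}{T+\sum_{t=1}^Sw_t}.
$$

*Then, for every $\alpha<\Gamma$ and every sufficiently large $m$, there is a market with a clearing vector and no $\alpha$-equilibrium. It has at most four users, and $m$ twin copies of each UC in the pattern.*

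*Proof.* Some $\xi_t$ exceeds $1$, so $c<\min_t\rho_t<1$. We will choose, in this order, a large $m$, a small $\zeta_2>0$, a large $P\ge2$, and a small $\eta>0$.

*Step 1: the market.* Take $m$ copies of each UC. With $w_{\max}$ the largest weight, set

$$
p^*_i=\begin{cases}1+\eta\Big(\dfrac1{\zeta_2+w_i}-\dfrac1{\zeta_2+w_{\max}}\Big),&i\text{ ordinary},\\[2mm] P,&i\text{ peak}.\end{cases}
$$

The cheapest slots have price $1$. Let $\mu\ge m$ be their number. Define four bundles $d^n$ as follows, omitting user 3 if $\sigma=0$.

| User $n$ | $\zeta_n$ | Bundle $d^n$ |
|---|---|---|
| 1 | $\eta$ | $1/p^*_i-\eta$ in every slot |
| 2 | $\zeta_2$ | $w_i$ in each ordinary slot, $0$ elsewhere |
| 3 | $\sigma$ | $\varphi/\mu$ in each cheapest slot, $0$ elsewhere |
| 4 | $1$ | $\eta/\mu$ in each cheapest slot, $0$ elsewhere |

Set $B_n=p^*\cdot d^n$, $E_n=|d^n|$, and $G=\sum_nd^n$.

For small $\eta$, each bundle is optimal at $p^*$. Users 1 and 2 satisfy (2) with multipliers $(1,0)$ and $(\eta,\,1-\eta/(\zeta_2+w_{\max}))$, respectively. Users 3 and 4 have $B_n=E_n$, so they can buy only in the cheapest slots, and they divide their purchases equally. Thus $p^*$ is clearing.

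Let $q=\lim_{\eta\to0}p^*$. It equals $1$ in ordinary slots and $P$ in peak slots.

*Step 2: all admissible vectors tend to $q$ as $\eta\to0$.* Let $p$ be admissible. Total need equals total availability, so every slot clears and every user buys exactly $E_n$. Since budgets are exhausted,

$$
p\cdot G=p^*\cdot G. \tag{11}
$$

In particular, $p$ stays bounded as $\eta\to0$.

Let $p_{\min}=\min_ip_i$. Affordability for user 4 gives $p_{\min}\le1$. Her average price is $1$, so she buys at some price that is at least $1$. Her multipliers therefore satisfy $a_4>1-c_4$. By (2), her purchase in a cheapest slot is at least $(1-p_{\min})/(p_{\min}-c_4)\ge1-p_{\min}$. It is at most $E_4=\eta$. Hence $1-\eta\le p_{\min}\le1$.

Take a sequence $\eta\to0$ along which the admissible vectors converge to some $\bar p$ and all demands converge. Then $\min_i\bar p_i=1$. For users 2, 3, and 4 we have $B_n-E_n\to0$. In the limit, they therefore buy nothing where $\bar p_i>1$. The limiting bundle $\bar d$ of user 1 thus satisfies

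$$
|\bar d|=\sum_i1/q_i,\qquad \bar d_i\ge1/q_i\ \text{ whenever }\bar p_i>1.
$$

Suppose that $\bar p_j>q_j$ for some $j$. Then $\bar p_j\bar d_j>1$. By part 2 of Lemma 1, every slot with $\bar p_i=1$ has $\bar d_i\ge\bar p_j\bar d_j>1\ge1/q_i$. At least one such slot exists, so $|\bar d|>\sum_i1/q_i$, a contradiction. Hence $\bar p\le q$, and the limit of (11) gives $\bar p=q$.

*Step 3: demands after a deviation.* Let one copy of the first UC announce $\rho_t$ in its ordinary periods and $2P$ in its peak periods. The resulting vector is affordable, since $\min_t\rho_t<1$ and $B_n\ge E_n$ for all $n$.

Let $q'$ be $q$ with this change. By Step 2 and part 3 of Lemma 1, the demands of users 1, 2, and 3 converge as $\eta\to0$ to their demands at $q'$, computed with their limiting parameters. The demand of user 4 tends to zero. We compute the three limits.

*User 3* has $B=E=\varphi$. The bundle $\sigma(1/q'_i-1)^+$ costs $\varphi$, meets her need, and satisfies (2) with multipliers $(\sigma,0)$. It is her demand, and she pays all of $\varphi$ to the deviating UC.

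*User 1* has $\zeta=0$, $B=KT$, and $E=KT(1-\theta+\theta/P)$. Here $\theta\in(0,1)$ is the fraction of peak slots, which does not depend on $m$. Let $(a_1,c_1)$ be her multipliers. Summing $(q'_i-c_1)d_i=a_1$ over the slots gives
$$a_1=1-c_1(1-\theta+\theta/P).$$

If $c_1>0$, then $B-E=\sum_i(q'_i-1)d_i$. Each slot of the deviating UC contributes at most $a_1\le1$ to this sum, and the other ordinary slots contribute nothing. Therefore

$$
\theta KT\,\frac{P-1}{P}\le\theta KT\,\frac{a_1(P-1)}{P-c_1}+T.
$$

Since $P\ge2$, it follows that

$$
\frac{2}{\theta K}\ge1-\frac{a_1P}{P-c_1}=\frac{c_1(1-\theta)(P-1)}{P-c_1}\ge\frac{c_1(1-\theta)}2.
$$

Hence $(a_1,c_1)\to(1,0)$ as $m\to\infty$, uniformly in $P$. Her spending in each slot of the deviating UC tends to $1$, also uniformly in $P$.

*User 2* has $B=E=\sum_iw_i$. First restrict her to the ordinary slots and set $\zeta_2=0$. Consider the bundle $\bar w(1-c)/(q'_i-c)$. It equals $\bar w\xi_t$ at the deviating UC and $\bar w$ elsewhere. Since
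$$\sum_t\xi_t=\sum_t\rho_t\xi_t=S,$$
it meets both constraints with equality. It has the form (2), so it is optimal, and she pays $S\bar w$ to the deviating UC.

By continuity, her restricted demand is arbitrarily close to this bundle when $\zeta_2>0$ is small. Its multipliers $(a_2,c_2)$ do not depend on $P$. For $P\ge c_2+a_2/\zeta_2$, formula (2) gives zero in every peak slot. The restricted demand is then her actual demand.

*Step 4: feasibility and gain.* Choose $m$, $\zeta_2$, and $P$ as above, and let $\eta\to0$.

In an ordinary period, the demand faced by the deviating UC can be made arbitrarily close to the left side of (10). Its limiting availability is at least $1+w_t$. In a peak period, only user 1 buys in the limit. She spends less than $2$ at price $2P$, so she buys less than the limiting availability $1/P$. All these inequalities are strict.

The UC's new revenue is arbitrarily close to $T+S\bar w+\varphi$. By Step 2, its old revenue tends to at most $T+\sum_tw_t+T\varphi/m$. The parameters can thus be chosen so that, for all small $\eta$, the deviation is feasible from every admissible vector and multiplies revenue by more than $\alpha$. ∎

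**Theorem 2.** *Let $r\ge1$. In each of the following cases there is an $r$-competitive market, with at most four users, that has a clearing vector but no $\alpha$-equilibrium. The number of periods depends only on $\alpha$.*

1. *$\alpha<4/3$.*
2. *$\alpha<5/4$, and the market is required to be symmetric.*
3. *$\alpha<35/33$, and $T=2$ is required.*

*Proof.* We give patterns whose values of $\Gamma$ approach the stated constants, and apply Lemma 3 with $m>r$.

1) Let $S=T$ be large, $c=T^{-1/2}$, and $\sigma=0$. Set

$$
\xi_1=\frac{T+1}2,\qquad w_1=\frac1c+\frac{T+1}2,\qquad \xi_t=\frac12,\quad w_t=c\quad(t\ge2).
$$

Then $\sum_tw_t=T/2+O(\sqrt T)$. Add a second UC with $T-1$ peak slots and one ordinary slot of weight $T+1-\sum_tw_t\ge0$. This makes $\bar w=1$.

Inequality (10) holds for $t=1$ because $\rho_1>c$. For $t\ge2$ we have $\rho_t=2-c$, and (10) reads $1/(2-c)<1/2+c$, which is true. Finally,

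$$
\Gamma=\frac{2T}{3T/2+O(\sqrt T)}\longrightarrow\frac43.
$$

2) Fix a rational $\lambda\in(0,1/2)$ and let $j$ be a large integer. Use a single UC with one peak period and $S=1+j^3+j^4$ ordinary periods. Let $c=1/j$ and $\sigma=\lambda j^2$. Choose the $\xi_t$ as follows.

- In $j^4$ periods, $\xi_t=1/2$, so $\rho_t=2-1/j$.
- In $j^3$ periods, $\xi_t=(j-1)/(j-2)$, so $\rho_t=1-1/j$.
- In the remaining period, $\xi_t=1+j^4/2-j^3/(j-2)>1$, so $1/j<\rho_t<1$.

These values sum to $S$. Also $\varphi\ge\lambda j^4$, and $L:=\sum_t(1/\rho_t-1)^+=(1+o(1))j^2$.

Let $A_t$ be the left side of (10) with $\bar w=1$. Every $A_t$ exceeds $1$, and

$$
\sum_tA_t=2S-j^4\Big(1-\frac1{2-1/j}\Big)+(1+\sigma)L=2S-\Big(\frac12-\lambda+o(1)\Big)j^4<2S.
$$

We can therefore choose $w_t>A_t-1$ with $\sum_tw_t=S$. Then $\bar w=1$ and (10) holds. Moreover,

$$
\Gamma\ge1+\frac{\lambda j^4}{2S+1}\longrightarrow1+\frac\lambda2.
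$$

Now let $\lambda$ approach $1/2$.

3) Let $S=T=2$, $c=7/10$, $\sigma=0$, and $\xi=(12/7,\,2/7)$. Then $\rho=(7/8,\,7/4)$. Take $(w_1,w_2)=(19/7+\delta,\,\delta)$ for small $\delta>0$. Add a second UC with one peak slot and one ordinary slot of weight $9/2-w_1-w_2$, so that $\bar w=3/2$.

The left sides of (10) are $26/7$ and $1$, so (10) holds. As $\delta\to0$, $\Gamma=5/(33/7+2\delta)\to35/33$. ∎

**Corollary 1.** *For $r\ge3$, let $\alpha^*(r)$ be the infimum of those $\alpha$ for which every $r$-competitive market with a clearing vector has an $\alpha$-equilibrium. Define $\alpha^*_{\rm sym}(r)$ in the same way for symmetric markets. Then*

$$
\frac43\le\alpha^*(r)\le\frac43+O(r^{-1/2}),\qquad \frac54\le\alpha^*_{\rm sym}(r)\le\frac54+O(r^{-1/2}).
$$

**Remark 2.** Theorem 2 also holds with the typical value $\zeta_n=1$ for all users, with at most four classes of identical users. Choose the $\zeta_n$ rational, and scale all $\zeta_n$, $B_n$, $E_n$, and $G_i$ by a common factor that makes the $\zeta_n$ integers. Then replace user $n$ by $\zeta_n$ users with parameter $1$, budget $B_n/\zeta_n$, and need $E_n/\zeta_n$. Total demand and revenue are only rescaled.

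**Remark 3.** The price intervals allowed in [2] do not affect Theorem 1, provided that they contain $p$. They do not affect Theorem 2, provided that they contain $p^*$ and the deviation used.

**Remark 4.** The examples depend on $r$, because the price gap $\eta$ is chosen after $m$. We make no claim about the replication of one fixed market, which is the setting of the replication result in [7].

The equality of total need and total availability serves only to exclude other price vectors in Step 2. If $E_1$ is set to zero, $p^*$ still clears the market, and Steps 3 and 4 still show that it is not an $\alpha$-equilibrium.

## IV. A Numerical Example

The two-period pattern shows the mechanism. The table gives the exact limiting values for the deviating UC, whose availabilities are $(26/7,\,1)$.

| | Prices | Sales to user 1 | Sales to user 2 | Revenue |
|---|---|---|---|---|
| Clearing | $(1,\ 1)$ | $(1,\ 1)$ | $(19/7,\ 0)$ | $33/7$ |
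| Deviation | $(7/8,\ 7/4)$ | $(8/7,\ 4/7)$ | $(18/7,\ 3/7)$ | $5$ |

At the clearing prices, user 2 can barely afford her need. She avoids period 2, although it is only slightly more expensive. A small saving is enough to make her spread her purchases evenly over the ordinary slots of the other UCs, and the discount in period 1 provides that saving.

She now also buys from the deviating UC in period 2, and her extra payment there cancels the discount in the limit. The UC thus sells the energy given up by user 1, whose payment is unchanged. It sells out in both periods and gains about 6%. Adding rivals does not help, since a smaller price gap makes the same saving sufficient.

## V. Conclusions and Future Directions

We have determined how far the equilibrium property of clearing prices in [2] extends to competitive markets with binding energy needs. As the number of twins grows, clearing prices become equilibria within a factor tending to $4/3$ in general and $5/4$ in symmetric markets. No choice of prices guarantees a smaller factor. With one period, or with no binding need, the factor tends to $1$.

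Several questions remain. We have not determined the exact threshold for a fixed $T\ge2$, or the optimal rate of convergence in $r$. It is also open whether a fixed reserve margin guarantees a better approximate equilibrium at some other prices. Finally, rationing at overloaded UCs would define a different game, to which our bounds need not apply.
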